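\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Concatenated Coding for Gaussian Networks with Noisy Feedback: A Square-Root Bound and Its Sharpness on the Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noiseless feedback enlarges the capacity region of many Gaussian networks. We study how much is lost when the feedback is uncoded and carries Gaussian noise of small variance $\sigma^2$. Consider any memoryless Gaussian network with independent noises in which each fed-back output reaches some node that can transmit into that output. We give a concatenated code showing that its capacity region shrinks by a factor of at most $1+O(\sigma)$. This order cannot be improved in general. Using a new outer bound for the two-user multiple-access channel, we show that the loss is $\Theta(\sigma)$ on an explicit arc of the boundary of Ozarow's region, when one user's feedback noise has variance $\sigma^2$ and the other user's feedback is absent or has fixed positive noise. On the same arc, the best concatenation of linear inner codes with open-loop outer codes loses $\Theta(1/\log(1/\sigma))$. When both links have variance $\sigma^2$, such concatenations lose $\Omega(1/\log(1/\sigma))$ in sum rate. The best codes then lose between order $\sigma^2$ and order $\sigma$; this last exponent is left open.
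\end{abstract}

\begin{IEEEkeywords}
concatenated coding, entropy power inequality, Gaussian networks, linear feedback, multiple-access channel, noisy feedback
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{eedback} codes for Gaussian channels are usually designed for a perfect return link, and the best known of them achieve no positive rate once that link is noisy. The standard repair is \emph{concatenation}: a short linear feedback scheme serves as an inner code, and an open-loop outer code removes the remaining errors. In a network, where feedback raises capacity, this leaves a basic question: ``How clean must the feedback be to keep the capacity gain?'' We answer it, to the exact order in the worst case, for a broad class of Gaussian networks. We also show that linear inner codes can require exponentially cleaner feedback than is necessary.

The line of work starts with the scheme of Schalkwijk and Kailath \cite{SK} and its extensions to noise with memory \cite{Butman,Kim}. Its collapse under feedback noise was proved in \cite{KLW}. Chance and Love \cite{CL} bounded the signal-to-noise ratio (SNR) of every linear scheme with noisy feedback, designed a Toeplitz scheme that approaches the bound, and used it as an inner code. The SNR-optimality of this structure is established in \cite{KKT}. Quantized feedback and coded feedback for a single user were treated in \cite{MW} and \cite{BS}.

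For several users, Ozarow \cite{Oz} found the noiseless-feedback capacity region of the two-user multiple-access channel (MAC). Linear schemes for broadcast and interference networks followed in \cite{OL,Kramer}. Lapidoth and Wigger \cite{LW} used linear inner codes to prove that the MAC region with noisy feedback tends to Ozarow's region as the noise vanishes. The same architecture was applied to the broadcast channel in \cite{Ahmad}. Outer bounds for the MAC with noisy feedback were obtained from dependence balance in \cite{GK,TU}. We know of no earlier result that gives the order of the loss for the MAC, or a polynomial rate of convergence for general networks.

Our contributions are as follows. Throughout, the feedback is uncoded and all noises are independent.
\begin{itemize}
\item We derive an outer bound for the two-user MAC that holds for all codes and all positive feedback noise variances (Theorem~\ref{th:outer}).
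\item We show that linear inner codes, with any open-loop outer codes, lose $\Theta(1/\log(1/\sigma))$ on an explicit arc of Ozarow's boundary. Here one link has noise variance $\sigma^2$, and the other is absent or has fixed positive noise. With both variances equal to $\sigma^2$, they lose $\Omega(1/\log(1/\sigma))$ in sum rate (Theorem~\ref{th:linear}).
\item We give a concatenated scheme whose inner code can be any noiseless-feedback code. It loses a factor of only $1+O(\sigma)$ in every memoryless Gaussian network in which each fed-back output reaches a node that can transmit into it (Theorem~\ref{th:network}). The noiseless-feedback capacity region need not be known.
\item We conclude that the true loss on the arc above is $\Theta(\sigma)$, so the order in Theorem~\ref{th:network} is the best possible (Theorem~\ref{th:exact}). For the sum capacity with equal variances we obtain only $\Omega(\sigma^2)$ and $O(\sigma)$ (Corollary~\ref{cor:sum}).
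\end{itemize}

Several tools are borrowed. Running many copies of a code over an emulated channel is the method of network equivalence \cite{KEM}. Our emulation is Wyner--Ziv coding \cite{WZ}, in the Poisson form of \cite{LE,LA}. One step of the converse is a closed-loop version of Costa's inequality \cite{Costa}, proved by conditioning in the spirit of \cite{Courtade}. The resulting tradeoff resembles the HWI inequality \cite{OV}, and square-root terms of a related kind appear in relay converses \cite{WBO}.

Section II sets up the model. Section III proves the outer bound. Section IV determines what linear inner codes can do, and Section V presents the new concatenated scheme. Section VI combines the bounds, and Section VII concludes. Two proofs are deferred to the Appendix.

\section{General Closed-Loop Coding over Gaussian Networks}
Logarithms are natural. Constants in $O$, $\Omega$ and $\Theta$ may depend on the fixed channel parameters and on the boundary point considered. They do not depend on $\sigma$, on blocklengths, or on the code. We write $\vv{y}=[y[1],\ldots,y[L]]^T$ and $y^k=(y[1],\ldots,y[k])$.

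\subsection{The Network}
There are finitely many nodes. At channel use $k=1,\ldots,L$, node $j$ sends $x_j[k]$ and node $i$ obtains
\begin{equation}
y_i[k]=\sum_j \gamma_{ij}x_j[k]+z_i[k],\qquad z_i[k]\sim\cN(0,1).
\end{equation}
A fixed set of feedback links is given. A link from $i$ to $j$ delivers $y_i[k]+n_{ij}[k]$ to node $j$, where $n_{ij}[k]\sim\cN(0,\sigma^2)$. All noise samples are independent.

There are finitely many independent uniform messages, each known to some nodes and wanted by others. A node forms its input from its messages, its private randomness and its strictly past observations, subject to
\begin{equation}\label{power}
E\|\vv{x}_j\|^2\le LP_j,\qquad P_j>0 .
\end{equation}
The capacity region $\cC(\sigma)$ is the closure of the set of rate tuples achievable with vanishing error probability. Since a node can add noise by itself, $\cC(\sigma)\subseteq\cC(0)$.

\subsection{The Two-User MAC}
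The main example is
\begin{equation}
\vv{y}=\vv{x}_1+\vv{x}_2+\vv{z},
\end{equation}
where user $j$ has a message $M_j$ and sees $\vv{y}+\vv{n}_j$ with unit delay. Here we let the two feedback noises have different variances, $\sigma_1^2$ and $\sigma_2^2=\sigma^2$. The value $\sigma_1=\infty$ means that user 1 has no feedback. Define
\begin{equation}
Q_j(\rho)=1+P_j(1-\rho^2),\qquad
V(\rho)=1+P_1+P_2+2\rho\sqrt{P_1P_2},\qquad
\lambda(\rho)=\frac{\rho\sqrt{P_1/P_2}}{V(\rho)},
\end{equation}
and $C_1=\frac12\log(1+P_1)$. With two noiseless links, the capacity region \cite{Oz} is the union over $\rho\in[0,1]$ of the sets
\begin{equation}\label{ozarow}
R_1\le\tfrac12\log Q_1(\rho),\qquad R_2\le\tfrac12\log Q_2(\rho),\qquad R_1+R_2\le\tfrac12\log V(\rho).
\end{equation}
Its sum capacity is $C^*=\frac12\log V(\rho^*)$, where $\rho^*\in(0,1)$ solves $V=Q_1Q_2$.

Let $\rho_0\in(0,1)$ be the solution of
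\begin{equation}\label{rho0}
\sqrt{P_2}\left(\sqrt{Q_1(\rho)}-1\right)=\rho\sqrt{P_1}\left(\sqrt{V(\rho)}+1\right).
\end{equation}
It exists and is unique, because the left side decreases to zero while the right side increases from zero. For $P_1=P_2=10$, for instance, $\rho_0\approx0.34$ and $\rho^*\approx0.71$. We let $\sigma\to0$ in two settings.
\begin{itemize}
\item \emph{The arc setting.} Fix $\sigma_1\in(0,\infty]$ and $\rho\in(0,\rho_0]$, and require $R_1=\frac12\log Q_1(\rho)$. By (\ref{ozarow}), $R_2\le\log a$, where $a=\sqrt{V(\rho)/Q_1(\rho)}>1$. The \emph{loss} of a rate pair is $\log a-R_2$.
\item \emph{The sum-rate setting.} Take $\sigma_1=\sigma$. The \emph{loss} is $C^*-R_1-R_2$.
\end{itemize}
In the arc setting $R_1<C_1$. Hence, if $(R_1-\eta,\log a-\eta)$ is achievable, time sharing with $(C_1,0)$ for a fraction $O(\eta)$ of the time restores $R_1$ at a loss of $O(\eta)$.

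\section{An Upper Bound for All Feedback Codes}
Near Ozarow's boundary, user 2 must spend almost all of its power on its estimate of user 1's input. Its own message is then carried by a small perturbation, which a little extra noise would hide. On the other hand, a code that tolerates feedback noise must also tolerate a little extra noise at the receiver. The next lemma makes both statements quantitative.

We repeatedly use the fact that adding to each coordinate a function of the earlier coordinates is an invertible map that preserves differential entropy. We call such a map \emph{triangular}. We also write $\cE(\vv{s}|T)=\frac1{2\pi e}e^{2h(\vv{s}|T)/L}$. The conditional entropy power inequality \cite{EK} states that $\cE(\vv{s}+\vv{v}|T)\ge\cE(\vv{s}|T)+\alpha$ when $\vv{v}\sim\cN(\vv{0},\alpha\vv{I})$ is independent of $(\vv{s},T)$.

\begin{lemma}\label{lem:key}
Let $\sigma_1^2=t\in(0,\infty)$ and $\sigma>0$. Let $W_1$, $W_2$ and the noises be independent, and let user $j$ form its inputs from $W_j$ and its feedback, subject to (\ref{power}). Suppose that $\rho\in[0,1]$ and $\delta$ satisfy
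\[
I(W_1;\vv{y}|W_2,\vv{n}_1,\vv{n}_2)\ge\tfrac L2\log Q_1(\rho),\qquad
I(W_1,W_2;\vv{y})\ge\tfrac L2\log V(\rho)-L\delta .
\]
Put $\vv{f}=\vv{y}+\vv{n}_1$. Then $E\|\vv{y}\|^2\le LV(\rho)$, and there are $D,\Gamma\ge0$ such that
\begin{align}
\Gamma+\lambda(\rho)D/2&\le\delta,\label{k1}\\
I(W_2;\vv{f}|W_1)&\le\tfrac L2\log(1+D/t),\label{k2}\\
I(W_2;\vv{y}|W_1,\vv{n}_1)&\le I(W_2;\vv{f}|W_1)+\tfrac L2\log\left(1+t+2t\Gamma/\sigma^2\right).\label{k3}
\end{align}
\end{lemma}

\begin{proof}
Write $W=(W_1,W_2)$ and define
\[
\hat x[k]=E\big[x_1[k]\,\big|\,W_2,\vv{n}_1,\vv{n}_2,y^{k-1}\big],\qquad
L\Pi=E\|\hat{\vv{x}}\|^2,
\]
\[
LD=\min_{\kappa\in\mathbb{R}}E\|\vv{x}_2-\kappa\hat{\vv{x}}\|^2,\qquad
L\Gamma=h(\vv{y}|W,\vv{n}_1)-h(\vv{z}).
\]
Since $h(\vv{y}|W,\vv{n}_1,\vv{n}_2)=h(\vv{z})$, we have $\Gamma\ge0$.

\emph{Proof of (\ref{k1}).} The conditioning that defines $\hat x[k]$ determines $x_2[k]$. The chain rule, the Gaussian bound on entropy and Jensen's inequality give
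\[
I(W_1;\vv{y}|W_2,\vv{n}_1,\vv{n}_2)\le\tfrac L2\log(1+P_1-\Pi),
\]
so $\Pi\le\rho^2P_1$. The projection of $\vv{x}_2$ on $\hat{\vv{x}}$ has energy at most $L(P_2-D)$. Therefore
\[
E[\vv{x}_1^T\vv{x}_2]=E[\hat{\vv{x}}^T\vv{x}_2]\le L\rho\sqrt{P_1(P_2-D)}
\le L\rho\sqrt{P_1P_2}-\tfrac12L\rho\sqrt{P_1/P_2}\,D .
\]
It follows that $E\|\vv{y}\|^2\le LV(\rho)(1-\lambda(\rho)D)$. Thus
\[
I(W;\vv{y})\le h(\vv{y})-h(\vv{y}|W,\vv{n}_1)\le L\left(\tfrac12\log V(\rho)-\lambda(\rho)D/2-\Gamma\right),
\]
which gives (\ref{k1}).

\emph{Proof of (\ref{k2}).} Let $x_1[i]=\phi_i(W_1,f^{i-1})$ be the first encoder. Given $(W_2,\vv{n}_1,\vv{n}_2,y^{k-1})$, the likelihood of $W_1=w$ is proportional to
\[
\prod_{i<k}\exp\left(-\tfrac12\big(y[i]-x_2[i]-\phi_i(w,f^{i-1})\big)^2\right).
\]
So $\hat x[k]$ is a function of $f^{k-1}$ and of the past values of $y[i]-x_2[i]=x_1[i]+z[i]$. In particular, both $\hat x[k]$ and $x_1[k]$ are functions of $(W_1,\vv{z},f^{k-1})$. With the minimizing $\kappa$,
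\[
h(\vv{f}|W_1,\vv{z})\le\sum_k h\big(x_2[k]-\kappa\hat x[k]+n_1[k]\big)\le\tfrac L2\log 2\pi e(D+t).
\]
By independence, $I(W_2;\vv{f}|W_1)\le I(W_2,\vv{n}_2;\vv{f}|W_1,\vv{z})=h(\vv{f}|W_1,\vv{z})-h(\vv{n}_1)$. This gives (\ref{k2}).

\emph{Proof of (\ref{k3}).} Let $\epsilon=\sigma^2/(1+\sigma^2)$. Split $\vv{z}=\vv{u}+\vv{v}$, where $\vv{u}=(\vv{z}+\vv{n}_2)/(1+\sigma^2)$. The two parts are independent and white, with variances $1-\epsilon$ and $\epsilon$. Put
\[
\vv{s}=\vv{x}_1+\vv{x}_2+\vv{u},\qquad \vv{b}=\vv{v}+\vv{n}_1,\qquad p=\frac{\epsilon}{\epsilon+t},\qquad \vv{v}'=\vv{v}-p\vv{b}.
\]
User 1 sees $\vv{f}=\vv{s}+\vv{b}$, and user 2 sees $\vv{s}+\sigma^2\vv{u}$. Hence $\vv{s}$ and $\vv{f}$ are functions of $(W,\vv{u},\vv{b})$. The vector $\vv{v}'$ is independent of this triple and has variance $pt$ per entry. Since $\vv{y}=(1-p)\vv{s}+p\vv{f}+\vv{v}'$, the conditional entropy power inequality yields
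\begin{equation}\label{epi}
\cE(\vv{y}|W,\vv{f})\ge(1-p)^2\,\cE(\vv{s}|W,\vv{f})+pt .
\end{equation}
Now $h(\vv{y},\vv{f}|W)=h(\vv{n}_1)+h(\vv{y}|W,\vv{n}_1)$. Also $h(\vv{s},\vv{f}|W)=h(\vv{b})+h(\vv{u})$, because $\vv{u}\mapsto\vv{s}$ is triangular given $(W,\vv{b})$. Multiplying (\ref{epi}) by $\cE(\vv{f}|W)$ therefore gives
\[
te^{2\Gamma}\ge(1-p)^2(1-\epsilon)(\epsilon+t)+pt\,\cE(\vv{f}|W).
\]
After rearranging, and using $(1-\epsilon)/\epsilon=1/\sigma^2$,
\[
\cE(\vv{f}|W)\le e^{2\Gamma}\left(1+t+\frac{t}{\sigma^2}\big(1-e^{-2\Gamma}\big)\right)
\le\cE(\vv{y}|W,\vv{n}_1)\left(1+t+\frac{2t\Gamma}{\sigma^2}\right).
\]
Finally, $h(\vv{f}|W_1)\ge h(\vv{f}|W_1,\vv{n}_1)=h(\vv{y}|W_1,\vv{n}_1)$. The last two inequalities give (\ref{k3}).
\end{proof}

\begin{theorem}\label{th:outer}
Let $\sigma_1\in(0,\infty]$ and $\sigma>0$. Let $(R_1,R_2)$ be achievable on the two-user MAC, and define $\rho\in[0,1]$ by $R_1=\frac12\log Q_1(\rho)$. Then, for every finite $t\in(0,\sigma_1^2]$,
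\begin{equation}\label{outer}
R_1+R_2\le\frac12\log V(\rho)-\left(e^{R_2}-1-\frac t2\right)^{+}\min\left\{\frac{\sigma^2}{t},\,\lambda(\rho)t\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Give user 1 a link of noise variance $t$. It can imitate its actual link by adding private noise, or ignore the link if $\sigma_1=\infty$. Let $W_j$ consist of $M_j$ and all private randomness of user $j$.

By Fano's inequality, Lemma~\ref{lem:key} applies with $\rho+o(1)$ in place of $\rho$ and with $\delta=\frac12\log V(\rho)-R_1-R_2+o(1)$, as $L\to\infty$. Also, $I(W_2;\vv{y}|W_1,\vv{n}_1)\ge L(R_2-o(1))$. By (\ref{k2}), (\ref{k3}) and the arithmetic--geometric mean inequality,
\[
e^{R_2-o(1)}\le 1+\frac t2+\frac{t\Gamma}{\sigma^2}+\frac{D}{2t}.
\]
Multiply the last two terms by the minimum in (\ref{outer}), evaluated at $\rho+o(1)$. By (\ref{k1}), the product lies between $0$ and $\delta$. Letting $L\to\infty$ gives (\ref{outer}).
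\end{proof}

\section{Linear Inner Codes}
We call a code for the MAC \emph{linear} if
\begin{equation}\label{linear}
\vv{x}_j=\vv{c}_j(M_j)+\vv{B}_j(\vv{y}+\vv{n}_j),\qquad j=1,2 .
\end{equation}
Here $\vv{B}_j$ is a fixed strictly lower-triangular $L\times L$ matrix, with $\vv{B}_1=\vv{0}$ if $\sigma_1=\infty$. The codebooks $\vv{c}_j$ and the decoder are arbitrary. The class contains every concatenation of open-loop outer codes with linear inner codes of any length, including the basic scheme of \cite{LW}. It does not contain schemes in which one user decodes the other.

\subsection{A Linear Feedback Scheme}
We first need a baseline on the arc. User 1 sends a colored signal. User 2 treats that signal as noise with memory, as in \cite{Butman,Kim}, and applies a geometric Toeplitz inner code of the form used in \cite{CL}.

\begin{lemma}\label{lem:scheme}
Let $0<\rho\le\rho_0$ and $\sigma^2a^{2N}\le1/N$. Linear codes that use only the link to user 2 achieve
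\[
R_1=\tfrac12\log Q_1(\rho)-O(1/N),\qquad R_2=\log a-O(1/N).
\]
In particular, for $\sigma=0$ the least loss in the arc setting is zero.
\end{lemma}

\begin{proof}
Write $Q=Q_1(\rho)$ and $\mu=\sqrt{P_2/P_1}/\rho$. The condition $\rho\le\rho_0$ is equivalent to $\sqrt Q(\mu-a)\ge1+\mu$. In particular $\mu>a$. Define
\[
A(\zeta)=\frac{1-a\zeta}{1-\zeta/a},\qquad
H(\zeta)=\frac{\mu+A(\zeta)}{1+\mu}=\frac{1-\beta\zeta}{1-\zeta/a},\qquad
\beta=\frac{a+\mu/a}{1+\mu}\in(0,1).
\]
On the unit circle $|A|=a$, so $S=Q|H|^2-1$ is nonnegative. Let $\|\cdot\|_2$ denote the root mean square on the circle. Then
\[
Q\|A-1\|_2^2=Q(a^2-1)=\rho^2P_1(1+\mu)^2 .
\]
Since $H-1=(A-1)/(1+\mu)$ and $A-H=\mu(H-1)$, we get
\begin{equation}\label{norms}
Q\|H\|_2^2=1+P_1,\qquad Q\|A-H\|_2^2=P_2 .
\end{equation}

In each block of $N$ channel uses, user 1 sends $\vv{x}_1\sim\cN(\vv{0},\vv{K})$, where $\vv{K}$ is the Toeplitz covariance matrix with spectrum $S$. Its power is $P_1$. User 2 sends
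\[
\vv{x}_2=\vv{F}(\vv{x}_1+\vv{z}+\vv{n}_2)+\vv{g}\theta,\qquad
\vv{g}=[1,\beta,\ldots,\beta^{N-1}]^T,\qquad \theta\sim\cN(0,1),
\]
where $\vv{F}$ is the strictly lower-triangular Toeplitz matrix of $A/H-1=(\beta-a)\zeta/(1-\beta\zeta)$. This has the form (\ref{linear}), since $\vv{x}_1+\vv{z}=\vv{y}-\vv{x}_2$.

The vector $\vv{x}_1+\vv{z}$ is a segment of a stationary process with spectrum $Q|H|^2$. Filtering that process by $A/H-1$ gives variance $P_2$, by (\ref{norms}). The $k$-th entry of $\vv{F}(\vv{x}_1+\vv{z})$ differs from the stationary filter output by a term of standard deviation $O(\beta^k)$. Hence $E\|\vv{x}_2\|^2\le NP_2+O(1)$, and $O(1)$ idle channel uses per block restore (\ref{power}).

The receiver computes
\[
(\vv{I}+\vv{F})^{-1}\vv{y}=\vv{x}_1+[1,a,\ldots,a^{N-1}]^T\theta+\vv{z}+(\vv{I}+\vv{F})^{-1}\vv{F}\vv{n}_2 .
\]
The last matrix has norm $O(a^N)$, so the total noise covariance is at most $(1+O(1/N))\vv{I}$. Since $S$ is bounded, $I(\theta;\vv{y})\ge N\log a-O(1)$. Since $H$ is minimum phase and $H(0)=1$, the stationary process has innovation variance $Q$, so $\det(\vv{I}+\vv{K})\ge Q^N$. Therefore $I(\vv{x}_1;\vv{y}|\theta)\ge\frac N2\log Q-O(1)$.

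The blocks form a memoryless MAC without feedback, and outer codes achieve these two rates \cite{EK}. To preserve the power calculation, we constrain the averages of $\|\vv{x}_1\|^2$, $\|\vv{F}\vv{x}_1\|^2$, $(\vv{g}^T\vv{F}\vv{x}_1)^2$ and $\theta^2$ along each outer codeword to exceed their Gaussian means by at most one.
\end{proof}

\subsection{Upper Bound on the Rate of Linear Codes}
For a linear code,
\[
(\vv{I}-\vv{B}_1-\vv{B}_2)\vv{y}=\vv{c}_1+\vv{c}_2+\vv{z}+\vv{B}_1\vv{n}_1+\vv{B}_2\vv{n}_2 ,
\]
which is an open-loop MAC with Gaussian noise. Form the \emph{Gaussian version} of the code by replacing $\vv{c}_j$ with $\mathrm{Cov}(\vv{c}_j)^{1/2}\vv{w}_j$, where $\vv{w}_1,\vv{w}_2\sim\cN(\vv{0},\vv{I})$ are independent. This does not increase the powers. Write $\vv{n}=(\vv{n}_1,\vv{n}_2)$. By Fano's inequality and the optimality of Gaussian inputs of given covariance, the Gaussian versions of a reliable sequence of codes satisfy
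\begin{equation}\label{fano}
\begin{gathered}
I(\vv{w}_1;\vv{y}|\vv{w}_2,\vv{n})\ge LR_1-o(L),\qquad
I(\vv{w}_2;\vv{y}|\vv{w}_1,\vv{n})\ge LR_2-o(L),\\
I(\vv{w}_1,\vv{w}_2;\vv{y})\ge L(R_1+R_2)-o(L).
\end{gathered}
\end{equation}
The quantity
\[
\ell=E\big\|E[\vv{w}_2|\vv{y}]\big\|^2
\]
counts the dimensions of $\vv{w}_2$ that reach the receiver. The SNR bound of \cite[Lemma 3]{CL}, in matrix form, limits what each dimension can carry.

\begin{lemma}\label{lem:floor}
Let $\epsilon_0=(1+\sigma_1^{-2}+\sigma^{-2})^{-1}$. The Gaussian version of any linear code satisfies
\[
I(\vv{w}_2;\vv{y})\le\ell\log(1/\epsilon_0)+\tfrac12\epsilon_0LV(1).
\]
\end{lemma}

\begin{proof}
The part of $\vv{z}$ orthogonal to $\vv{z}+\vv{n}_1$ and $\vv{z}+\vv{n}_2$ has variance $\epsilon_0$ per entry and affects neither input. So $\vv{y}$ is the sum of a signal $\vv{A}\vv{w}_2$ and an independent Gaussian vector with covariance $\boldsymbol{\Sigma}\succeq\epsilon_0\vv{I}$. Let $s_i$ be the eigenvalues of $\vv{A}^T\boldsymbol{\Sigma}^{-1}\vv{A}$. Then
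\[
I(\vv{w}_2;\vv{y})=\tfrac12\sum_i\log(1+s_i),\qquad
\ell=\sum_i\frac{s_i}{1+s_i},\qquad
\sum_is_i\le\frac{E\|\vv{y}\|^2}{\epsilon_0}\le\frac{LV(1)}{\epsilon_0}.
\]
Average the bounds $\log(1+s)\le\log(1/\epsilon_0^2)+\epsilon_0^2(1+s)-1$ and $\log(1+s)\le s$ with weights $\frac s{1+s}$ and $\frac1{1+s}$. This gives $\log(1+s)\le\frac s{1+s}\log(1/\epsilon_0^2)+\epsilon_0^2s$. Summing over the $s_i$ proves the lemma.
\end{proof}

The next lemma says that a nearly optimal linear code uses few dimensions. It is proved in Appendix A.

\begin{lemma}\label{lem:dim}
In either setting there is a $\delta_1>0$, not depending on $\sigma$, with the following property. If a reliable sequence of linear codes has loss less than $\delta\le\delta_1$, then its Gaussian versions have $\ell=O(\delta L)$ for all large $L$.
\end{lemma}

\begin{theorem}\label{th:linear}
As $\sigma\to0$, the least loss achievable by linear codes is $\Theta(1/\log(1/\sigma))$ in the arc setting and $\Omega(1/\log(1/\sigma))$ in the sum-rate setting.
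\end{theorem}

\begin{proof}
For achievability on the arc, take $N=\lfloor\log(1/\sigma)/(2\log a)\rfloor$ in Lemma~\ref{lem:scheme} and restore $R_1$ by time sharing.

For the converse, let the loss be less than $\delta\le\delta_1$. We have $I(\vv{w}_1;\vv{y}|\vv{w}_2)\le I(\vv{w}_1;\vv{y}|\vv{w}_2,\vv{n})\le LC_1$. So (\ref{fano}) gives $I(\vv{w}_2;\vv{y})\ge L(R_1+R_2-C_1)-o(L)$. By Lemmas~\ref{lem:floor} and~\ref{lem:dim},
\[
\tfrac12\log V(0)-C_1-\delta\le R_1+R_2-C_1\le O(\delta)\log(1/\epsilon_0)+O(\epsilon_0).
\]
Here $\frac12\log V(0)>C_1$, and $\epsilon_0=\Theta(\sigma^2)$ in both settings. Hence $\delta=\Omega(1/\log(1/\sigma))$.
\end{proof}

\section{The Concatenated Coding Scheme}
We return to the general network. The scheme of Lemma~\ref{lem:scheme} has to be short because it amplifies the small disagreement between the receiver's observation and the user's. We now remove that disagreement after every step of the inner code. All nodes concerned agree on one slightly noisier version of each output. The tool is the following instance of the Poisson matching lemma \cite{LA}, whose proof is included in Appendix B.

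\begin{lemma}\label{lem:match}
Fix $\Delta>0$ and $R'>\frac12\log(1+2\sigma^2/\Delta)$. A leader holds $\vv{f}\in\mathbb{R}^m$. A follower holds $\vv{f}'$, where $\vv{f}-\vv{f}'$ has i.i.d. zero-mean Gaussian entries of variance at most $2\sigma^2$. Using fresh common randomness, the leader can produce a vector $\hat{\vv{y}}$ and a hint with $\lceil e^{mR'}\rceil$ possible values such that:
\begin{enumerate}
\item $\hat{\vv{y}}-\vv{f}\sim\cN(\vv{0},\Delta\vv{I})$, independently of all earlier random variables;
\item the follower recovers $\hat{\vv{y}}$ exactly from $\vv{f}'$ and the hint, with probability tending to one as $m\to\infty$.
\end{enumerate}
The leader's rule is the same for all followers.
\end{lemma}

\begin{theorem}\label{th:network}
Suppose that each node $i$ whose output is fed back has a \emph{leader}: a node $j(i)$ that receives this feedback and has $\gamma_{i,j(i)}\ne0$. Summing over these $i$, put
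\[
\Lambda=\sum_i\frac1{C_i'},\qquad
C_i'=\frac12\log\left(1+\frac{\gamma_{i,j(i)}^2P_{j(i)}}{1+\sigma^2}\right).
\]
Then, for every $\sigma>0$,
\begin{equation}\label{region}
\frac{1}{1+2\sqrt\Lambda\,\sigma+\sigma^2}\;\cC(0)\subseteq\cC(\sigma)\subseteq\cC(0).
\end{equation}
In particular, the region shrinks by a factor of at most $1+O(\sigma)$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
We may assume that there is at least one link. Let $\Delta=\sigma\sqrt\Lambda$ and $\nu=1+\sigma^2+\Delta$. Choose $R'$ with
\[
\tfrac12\log(1+2\sigma^2/\Delta)<R'<\sigma^2/\Delta .
\]
Fix a small $\eta>0$ and a rate tuple achievable with noiseless feedback. As the inner code, take a noiseless-feedback code for this tuple with length $N$ and error probability at most $\eta$. We run $m$ copies of it in parallel and let $m\to\infty$ with $N$ fixed.

\emph{Outer code.} Each message has its own random outer codebook of length $m$. The entries are i.i.d. and uniform on the corresponding message set of the inner code. The $l$-th entry of the chosen codeword is the message of the $l$-th copy.

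\emph{Inner code.} Transmission has $N$ phases, each with three steps.
\begin{enumerate}
\item In phase $k$, every node sends the $k$-th symbols of its $m$ copies, multiplied by $\sqrt\nu$.
\item For each fed-back output $\vv{y}_i$, the leader applies Lemma~\ref{lem:match} to its observation $\vv{y}_i+\vv{n}_{i,j(i)}$ and obtains $\hat{\vv{y}}_i$. The followers are node $i$ and the other nodes that receive its feedback. A node whose output is not fed back forms $\hat{\vv{y}}_i$ by adding private Gaussian noise of variance $\nu-1$.
\item The leaders send their hints in turn, within their own powers $P_j$, while all other nodes are silent. The followers of $i$ hear $j(i)$ through Gaussian channels of capacity at least $C_i'$. So $\lceil m\sigma^2/(\Delta C_i')\rceil$ channel uses deliver the hint with vanishing maximal error probability.
\end{enumerate}
All inner encoders and decoders use $\hat{\vv{y}}_i/\sqrt\nu$ in place of the output of node $i$.

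Since $\sigma^2\Lambda/\Delta=\Delta$, the hints take $mN\Delta+o(m)$ channel uses in all. Pad the transmission with idle uses to the length
\[
L=\lceil mN(\nu+\Delta+\eta)\rceil .
\]
Node $j$ falls silent if its energy is about to exceed $LP_j$. Thus (\ref{power}) holds for every realization.

\emph{Error probability.} Consider the ideal run in which each follower is handed its leader's vector and no node falls silent. By the first part of Lemma~\ref{lem:match}, the vectors $\hat{\vv{y}}_i-\sum_j\gamma_{ij}\vv{x}_j$ in each phase have i.i.d. $\cN(0,\nu)$ entries, independent of the past. After scaling, the $m$ copies are therefore i.i.d. runs of the inner code on the original network with noiseless feedback.

By the law of large numbers, with probability tending to one, no node exceeds its energy budget and at most $2\eta m$ copies are decoded wrongly. The number of hints and followers does not depend on $m$. So, also with probability tending to one, every follower recovers every hint and every vector $\hat{\vv{y}}_i$ by itself. On these events the actual run equals the ideal run.

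An outer decoder looks for the unique codeword that agrees with its inner decisions in at least $(1-2\eta)m$ places. Suppose the inner message set has size $e^{NR}$. A wrong codeword is independent of the run, so it passes this test with probability at most $2^me^{-(1-2\eta)mNR}$. The outer codebook can thus carry $m((1-2\eta)NR-1)^+$ nats with vanishing error probability.

Some realization of the codebooks and the common randomness does at least as well as the average, and it satisfies (\ref{power}). The resulting rate for this message is
\[
\frac{((1-2\eta)R-1/N)^+}{\nu+\Delta+\eta}.
\]
Let $N\to\infty$ and $\eta\to0$, and note that $\nu+\Delta=1+2\sqrt\Lambda\,\sigma+\sigma^2$.
\end{proof}

The leader condition holds for MACs and broadcast channels with any number of users and nonzero gains. It also holds for interference channels with nonzero direct gains in which each receiver feeds back to its own transmitter. The inner code need not be linear, so the theorem applies to $\cC(0)$ whatever that region turns out to be.

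\section{The Cost of Feedback Noise}
We can now match the two bounds.

\begin{theorem}\label{th:exact}
Fix $P_1,P_2>0$, $\sigma_1\in(0,\infty]$ and $\rho\in(0,\rho_0]$. Let $R_2^\star(\sigma)$ be the largest $R_2$ for which $(\frac12\log Q_1(\rho),R_2)$ lies in the capacity region of the two-user MAC. Then $R_2^\star(0)=\log a$ and
\begin{equation}\label{exact}
0<(a-1)\sqrt{\lambda(\rho)}\le\liminf_{\sigma\to0}\frac{R_2^\star(0)-R_2^\star(\sigma)}{\sigma}
\le\limsup_{\sigma\to0}\frac{R_2^\star(0)-R_2^\star(\sigma)}{\sigma}<\infty .
\end{equation}
Consequently, the factor $1+O(\sigma)$ in Theorem~\ref{th:network} cannot in general be replaced by $1+o(\sigma)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:scheme} and (\ref{ozarow}) give $R_2^\star(0)=\log a$, and only the link to user 2 is needed for this. Apply Theorem~\ref{th:network} to the MAC with that single link, and restore $R_1$ by time sharing. This gives $R_2^\star(\sigma)\ge\log a-O(\sigma)$.

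For small $\sigma$, the choice $t=\sigma/\sqrt{\lambda(\rho)}$ is allowed in Theorem~\ref{th:outer}. It gives
\[
\log a-R_2^\star(\sigma)\ge\big(e^{R_2^\star(\sigma)}-1\big)\sqrt{\lambda(\rho)}\,\sigma-\sigma^2/2 .
\]
Since $R_2^\star(\sigma)\to\log a$, (\ref{exact}) follows. A factor $1+o(\sigma)$ for the single-link MAC would give a loss of $o(\sigma)$ after time sharing, which contradicts (\ref{exact}).
\end{proof}

Thus, on the arc, the largest feedback noise variance compatible with a small loss $\delta$ is $\Theta(\delta^2)$. For linear inner codes, Theorem~\ref{th:linear} shows that it is $e^{-\Theta(1/\delta)}$.

When both links improve together, our bounds do not meet.

\begin{corollary}\label{cor:sum}
In the sum-rate setting, the least loss over all codes is $O(\sigma)$ and $\Omega(\sigma^2)$. In particular, linear codes do not achieve the sum capacity for any sufficiently small $\sigma>0$.
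\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:network}, and the last claim then follows from Theorem~\ref{th:linear}.

For the lower bound, take an achievable pair with small loss $\delta$. Since $C^*=\frac12\log Q_1(\rho^*)+\frac12\log Q_2(\rho^*)$, we may label the users so that $R_1\ge\frac12\log Q_1(\rho^*)-\delta$. The $\rho$ of Theorem~\ref{th:outer} then satisfies $\rho\le\rho^*+O(\delta)$, and (\ref{outer}) forces $\rho\ge\rho^*-O(\delta)$. Hence $\frac12\log V(\rho)-R_1-R_2=O(\delta)$. Both $\lambda(\rho)$ and $R_2\ge C^*-\delta-C_1$ are bounded away from zero. Taking $t=\sigma^2$ in (\ref{outer}) gives $\delta=\Omega(\sigma^2)$.
\end{proof}

\section{Conclusions}
For memoryless Gaussian networks with independent noises that satisfy the leader condition, weak feedback noise costs at most the order of its standard deviation. The two-user MAC attains this order on an arc of Ozarow's boundary when the other link is absent or stays noisy. There the capacity has infinite slope as a function of the noise variance. Concatenation achieves the optimal order once the terminals reconcile their observations inside the inner code, whereas linear inner codes converge only logarithmically.

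We have not determined the constant in (\ref{exact}), nor the exponent in Corollary~\ref{cor:sum}. For the exponent, the obstacle is the restriction $t\le\sigma_1^2$ in Theorem~\ref{th:outer}.

\appendices
\section{Proof of Lemma~\ref{lem:dim}}
Suppose that $\bxi$ is a zero-mean Gaussian vector with
\begin{equation}\label{white}
E\|\bxi\|^2\le L,\qquad h(\bxi)\ge\tfrac L2\log2\pi e-O(\delta L).
\end{equation}
The eigenvalues $\kappa_i$ of its covariance $\vv{K}$ then satisfy $\sum_i(\kappa_i-1-\log\kappa_i)=O(\delta L)$. So, for each fixed $\eta\in(0,1)$,
\begin{equation}\label{eig}
\sum_{i:\,|\kappa_i-1|>\eta}|\kappa_i-1|=O(\delta L).
\end{equation}

\subsection{The Arc Setting}
Take $t=\min\{1,\sigma_1^2\}$. As in the proof of Theorem~\ref{th:outer}, give user 1 a link of variance $t$. Let $W_1$ consist of $\vv{w}_1$ and the rest of its feedback noise, and let $W_2=\vv{w}_2$. By (\ref{fano}), Lemma~\ref{lem:key} applies for large $L$, with $\rho+o(1)$ in place of $\rho$. Write $V$ for the corresponding value of $V(\cdot)$. Since $\lambda(\rho)>0$, (\ref{k1}) and (\ref{k2}) give
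\[
I(\vv{w}_2;\vv{f})\le I(\vv{w}_2;\vv{f}|W_1)=O(\delta L).
\]
Also $h(\vv{y})\ge h(\vv{z})+I(\vv{w}_1,\vv{w}_2;\vv{y})$, so $\vv{y}/\sqrt V$ satisfies (\ref{white}).

Let $\vv{A}=E[\vv{y}\vv{w}_2^T]=E[\vv{f}\vv{w}_2^T]$, and let $\vv{K}_y$ and $\vv{K}_f$ be the covariances of $\vv{y}$ and $\vv{f}$. Since $\vv{K}_f\preceq2\vv{K}_y+2\vv{I}$,
\[
\tr\big(\vv{A}^T(2\vv{K}_y+2\vv{I})^{-1}\vv{A}\big)\le\tr\big(\vv{A}^T\vv{K}_f^{-1}\vv{A}\big)
\le-\log\det\big(\vv{I}-\vv{A}^T\vv{K}_f^{-1}\vv{A}\big)=2I(\vv{w}_2;\vv{f}).
\]
Work in an eigenbasis of $\vv{K}_y$. Denote its eigenvalues by $\tau_i$ and the diagonal entries of $\vv{A}\vv{A}^T$ by $\omega_i$, so that $\omega_i\le\tau_i$. We have shown that $\sum_i\omega_i/(2\tau_i+2)=O(\delta L)$, and we must bound $\ell=\sum_i\omega_i/\tau_i$.

If $\tau_i\ge V/2$, then $2\tau_i+2\le6\tau_i$, so these terms contribute $O(\delta L)$. Each remaining term is at most one, and by (\ref{eig}) there are $O(\delta L)$ of them.

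\subsection{The Sum-Rate Setting}
Here we use the fact that user 1 cannot know less about $\vv{w}_2$ than the receiver does, once it is told the feedback noises.

Let $\bxi$ satisfy (\ref{white}) and be jointly Gaussian with $\vv{w}_2$. Put $\vv{A}=E[\bxi\vv{w}_2^T]$ and $\vv{G}=\vv{K}^{-1/2}\vv{A}\vv{A}^T\vv{K}^{-1/2}$, so that $\vv{0}\preceq\vv{G}\preceq\vv{I}$. Then $E\|E[\bxi|\vv{w}_2]\|^2=\tr(\vv{K}\vv{G})$ and $E\|E[\vv{w}_2|\bxi]\|^2=\tr\vv{G}$. Computing both traces in an eigenbasis of $\vv{K}$ and using (\ref{eig}), we find
\begin{equation}\label{swap}
\Big|E\|E[\bxi|\vv{w}_2]\|^2-E\|E[\vv{w}_2|\bxi]\|^2\Big|\le\eta\,E\|E[\vv{w}_2|\bxi]\|^2+O(\delta L).
\end{equation}

Define $r=E[\vv{x}_1^T\vv{x}_2]/(L\sqrt{P_1P_2})$, $\alpha_1=r\sqrt{P_1/P_2}$, $\alpha_2=r\sqrt{P_2/P_1}$, and
\[
\vv{e}_1=\vv{x}_1-\alpha_1\vv{x}_2+\vv{z},\qquad \vv{e}_2=\vv{x}_2-\alpha_2\vv{x}_1+\vv{z}.
\]
Then $E\|\vv{y}\|^2\le LV(r)$ and $E\|\vv{e}_j\|^2\le LQ_j(r)$. Given $(\vv{w}_2,\vv{n})$, the map $\vv{y}\mapsto\vv{e}_1=\vv{y}-(1+\alpha_1)\vv{x}_2$ is triangular. The same holds with the users exchanged. Put
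\[
\tilde{\vv{e}}_1=\vv{e}_1-E[\vv{e}_1|\vv{w}_2,\vv{n}],\qquad
\tilde{\vv{e}}_2=\vv{e}_2-E[\vv{e}_2|\vv{w}_1,\vv{n}].
\]
By (\ref{fano}), for large $L$,
\begin{align*}
L(C^*-\delta)&\le h(\vv{y})-h(\vv{z})\le\tfrac L2\log V(r),\\
L(C^*-\delta)&\le\sum_{j=1}^2\big(h(\tilde{\vv{e}}_j)-h(\vv{z})\big)\le\sum_{j=1}^2\tfrac L2\log Q_j(r),
\end{align*}
where the last inequality holds term by term. For small $\delta$, the first line gives $r\ge\rho^*-O(\delta)$ and the second gives $r\le\rho^*+O(\delta)$. So every inequality above is tight to within $O(\delta L)$.

It follows that $\bxi=\vv{y}/\sqrt{V(r)}$ and $\bxi'=\tilde{\vv{e}}_2/\sqrt{Q_2(r)}$ both satisfy (\ref{white}). It also follows that $E\|\tilde{\vv{e}}_1\|^2\ge LQ_1(r)-O(\delta L)$. Hence $\vv{d}=E[\vv{e}_1|\vv{w}_2]$ has $E\|\vv{d}\|^2=O(\delta L)$.

With $\vv{m}=E[\vv{x}_2|\vv{w}_2]$, we have $E[\vv{x}_1|\vv{w}_2]=\alpha_1\vv{m}+\vv{d}$. Therefore
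\[
E[\vv{y}|\vv{w}_2]=(1+\alpha_1)\vv{m}+\vv{d},\qquad
E[\tilde{\vv{e}}_2|\vv{w}_2]=(1-r^2)\vv{m}-\alpha_2\vv{d}.
\]
So $E[\bxi'|\vv{w}_2]$ equals $\vartheta E[\bxi|\vv{w}_2]$ plus a bounded multiple of $\vv{d}$, where
\[
\vartheta^2=\frac{(1-r^2)^2\,V(r)}{(1+\alpha_1)^2\,Q_2(r)}.
\]
For every $r$ we have $V-Q_1=P_2(1+\alpha_1)^2$. At $r=\rho^*$ we also have $V=Q_1Q_2$, which gives $(1+\alpha_1)^2=Q_1(1-r^2)$ and $\vartheta^2=1-\rho^{*2}<1$. Fix $\eta$ and $\delta_1$ so small that $(1+\eta)^2\vartheta^2\le1-2\eta$ whenever $\delta\le\delta_1$.

The triple $(\vv{y},\vv{w}_1,\vv{n})$ is an invertible function of $(\bxi',\vv{w}_1,\vv{n})$, and $(\vv{w}_2,\bxi')$ is independent of $(\vv{w}_1,\vv{n})$. So $E[\vv{w}_2|\bxi']=E[\vv{w}_2|\vv{y},\vv{w}_1,\vv{n}]$, whose energy is at least $\ell$. Applying (\ref{swap}) to $\bxi'$ and then to $\bxi$,
\begin{align*}
(1-\eta)\ell&\le E\|E[\bxi'|\vv{w}_2]\|^2+O(\delta L)\\
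&\le(1+\eta)\vartheta^2\,E\|E[\bxi|\vv{w}_2]\|^2+O(\delta L)
\le(1-2\eta)\ell+O(\delta L).
\end{align*}
Thus $\ell=O(\delta L)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:match}}
Let $J=\lceil e^{mR'}\rceil$. The common randomness is a unit-intensity Poisson process of points $(\vv{p},\tau)\in\mathbb{R}^m\times(0,\infty)$. Each point has an independent uniform label in $\{1,\ldots,J\}$. Let $\varphi$ and $\varphi'$ be the densities of $\cN(\vv{0},\Delta\vv{I})$ and $\cN(\vv{0},(\Delta+2\sigma^2)\vv{I})$.

The leader selects the point with the smallest score $\tau/\varphi(\vv{p}-\vv{f})$. Its position is $\hat{\vv{y}}$, and its label is the hint. Among the points with that label, the follower selects the one with the smallest $\tau/\varphi'(\vv{p}-\vv{f}')$.

Condition on all earlier random variables. By the mapping theorem, the leader's scores form a unit-rate Poisson process on $(0,\infty)$, marked with i.i.d. positions of density $\varphi(\cdot-\vv{f})$. This proves the first claim. The smallest score $s$ has mean one and is independent of $\hat{\vv{y}}$.

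Given the selected point, the other points form a Poisson process of intensity at most one. So the expected number of them that the follower would prefer is at most
\[
\frac{s\,\varphi(\hat{\vv{y}}-\vv{f})}{J\,\varphi'(\hat{\vv{y}}-\vv{f}')}.
\]
By the law of large numbers, with probability tending to one,
\[
\frac1m\log\frac{\varphi(\hat{\vv{y}}-\vv{f})}{\varphi'(\hat{\vv{y}}-\vv{f}')}\le\frac12\log\left(1+\frac{2\sigma^2}{\Delta}\right)+o(1).
\]
Since $R'$ exceeds the limit of the right side, the expected number above tends to zero in probability. The follower's error probability therefore tends to zero. \hfill$\square$

\end{document}
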